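\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathbb D}
\newcommand{\qed}{\hfill$\blacksquare$}

\title{\bf On the Minimax Error of Filtering with a Pathwise Relative Entropy Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider filtering for a time invariant, stabilizable and detectable Gauss-Markov model when the actual law of each increment, given the whole past, is only known to lie within relative entropy $c$ of the nominal one. The cost is the long run mean square error, and nonlinear filters are admitted. We give a closed form error bound for an explicitly tuned steady state risk sensitive filter. At every tolerance and in every dimension, this bound matches the minimax error up to a rescaling of $c$ by an absolute constant. As $c\to0$ the best such constant tends to $\pi/2$, and we find the exact leading term of the excess over the nominal error. Finally, for a fixed model, we identify the correction to the Kalman filter that is minimax up to $o(c)$. It is nonlinear for every nondegenerate scalar model, so for these models and small $c$ no linear filter is minimax.
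\end{abstract}

\section{Introduction}
A filter is designed from one model and then run on data produced by another. The minimax approach to this difficulty, surveyed by Kassam and Poor \cite{KP}, asks for the filter whose largest error over a neighborhood of the nominal model is smallest. When the neighborhood is a single relative entropy ball for the whole trajectory, the answer is a risk sensitive filter \cite{Whi,BJP,LN04,HS}.

Levy and Nikoukhah \cite{LN} objected that a single ball lets nature spend its budget wherever the model is most fragile. They assigned a tolerance $c$ to each increment, and obtained a risk sensitive like filter with a time varying parameter. Zorzi and Levy \cite{ZL} studied its convergence for small $c$ through a contraction analysis, which was continued in \cite{Z,ZL18}. In the game behind that filter, nature is myopic, the divergence is averaged over the hidden state, and the perturbed increments need not be normalized. These works therefore leave a basic question open. If every increment of the actual system lies in the ball, which steady state filter should be used, and what error can any filter guarantee?

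We call this requirement a \emph{pathwise} tolerance. It is the rectangular uncertainty of robust dynamic programming \cite{Iy}. Nature's best strategies are in general not Gaussian, so a lower bound must deal with nonlinear filters. The closest results we know do not provide one. Ji, Kong and Sun \cite{JKS} treat bounded drifts and the error at a single time. Lam \cite{Lam} expands the worst case of a fixed functional in powers of $\sqrt c$. Juditsky and Nemirovski \cite{JN} prove that linear estimates are near-optimal under quadratic constraints, but their logarithmic factor grows with the number of constraints, here the horizon.

In this paper, we study the minimax long run mean square error $J^*(c)$ under a pathwise tolerance. The nominal model is time invariant, stabilizable and detectable, with nonsingular observation noise independent of the process noise. Let $\sigma^2$ be the Kalman error, $\rho$ the $L^2$ norm of the Kalman error spectrum, and $\gamma$ the optimal $H_\infty$ level. Put
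\begin{equation}\label{U}
U(c)=\sigma^2+2\rho\sqrt c+2\gamma^2c .
\end{equation}
We prove that $U(c/\alpha)\le J^*(c)\le U(c)$ for all $c>0$, with $\alpha$ an absolute constant. The upper bound is achieved by a steady state risk sensitive filter. Our general value of $\alpha$ is very large, but any $\alpha>\pi/2$ works once $\gamma^2\sqrt c/\rho$ is small enough, and $\pi/2$ is sharp. This follows from an exact formula for the leading term of $J^*(c)-\sigma^2$, with a remainder that is uniform over models. For a fixed model we then find the minimax correction to the Kalman filter as $c\to0$. For nondegenerate scalar models, a positive fraction of the possible improvement is out of reach of all linear filters.

Section \ref{s2} formulates the problem and Section \ref{s3} collects the tools. Section \ref{s4} analyzes the risk sensitive filter. Section \ref{s5} characterizes the minimax error, and Section \ref{s6} the minimax filter for small $c$. Section \ref{s7} gives an example, in which the filter of \cite{LN} misses the minimax error by an unbounded factor. Proofs are in the Appendix.

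We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the spectral norm. A sequence $(G_k)$ is identified with the function $G=\sum_kG_k\zeta^k$ on the unit circle and with the corresponding convolution. Thus $\zeta$ is the unit delay. We set $G_+=\sum_{k\ge1}G_k\zeta^k$, $\|G\|_2^2=\int|G|^2$ and $\|G\|_\infty=\sup\|G\|$, where $\int$ is the mean over the circle. For a process $f$ we put $E_Nf=N^{-1}\sum_{t=0}^{N-1}Ef_t$. Relative entropy is denoted by $\KL$.

\section{Filtering with a pathwise tolerance}\label{s2}
Consider the model
\begin{equation}\label{model}
x_{t+1}=Ax_t+Bw_t,\qquad y_t=Cx_t+Dw_t,\qquad z_t=Lx_t,\qquad t\ge0,
\end{equation}
where nominally $w_t\in\mathbb R^m$ is normalized white Gaussian noise (WGN). Throughout, $(A,B)$ is stabilizable, $(A,C)$ is detectable, $BD^\top=0$ and $DD^\top\succ0$. We take $x_0=0$. An independent square integrable $x_0$ changes nothing, since our upper bounds use stable filters and our lower bounds may reveal $x_0$.

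Let $\mu$ be the actual law of $w$, and $\mu_t$ the conditional law of $w_t$ given $w_0,\dots,w_{t-1}$. The pathwise ball is
\[
\mathcal B_c=\{\mu:\ \KL(\mu_t\,\|\,\mathcal N(0,I))\le c\ \text{ almost surely, for all }t\}.
\]
If $[B^\top\ D^\top]$ is invertible, this is the divergence between the actual and nominal laws of the increment $(x_{t+1},y_t)$ given the past. A filter $g$ is any sequence of measurable functions $g_t(y_0,\dots,y_{t-1})$. We define
\[
J(g,\mu)=\limsup_{N\to\infty}E_N|z-g|^2,\qquad
J(g,c)=\sup_{\mu\in\mathcal B_c}J(g,\mu),\qquad J^*(c)=\inf_gJ(g,c).
\]
Let $\bar J(g,c)$ and $\bar J^*(c)$ be the same quantities when we only ask that the relative entropy of $(w_0,\dots,w_{N-1})$ be at most $Nc+o(N)$. By the chain rule, $J(g,c)\le\bar J(g,c)$.

Consider the gain and the Riccati mapping
\[
K(V)=AVC^\top(CVC^\top+DD^\top)^{-1},\qquad r(V)=(A-K(V)C)VA^\top+BB^\top .
\]
The iterates $\bar P_{t+1}=r(\bar P_t)$, $\bar P_0=0$, converge geometrically to a limit $P$, and $F=A-K(P)C$ is stable \cite{KSH}. Let $g^0$ be the steady state Kalman filter and $\tilde B=B-K(P)D$. The error of $g^0$ is $Tw$, where $T=\sum_{k\ge1}LF^{k-1}\tilde B\zeta^k$. With $W=T^*T$ and $\xi$ a WGN, define
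\begin{equation}\label{const}
\sigma^2=\|T\|_2^2=\tr W_0,\qquad \rho=\|W\|_2,\qquad
\kappa=E\Big(|W_0|^2+2\Big|\sum_{k\ge1}W_k\xi_k\Big|^2\Big)^{1/2}.
\end{equation}
We exclude the trivial case $\sigma=0$. These numbers are easy to compute, because $W_k=\tilde B^\top\Omega F^k\tilde B$ for $k\ge0$, where $\Omega=F^\top\Omega F+L^\top L$. The variable under the root in (\ref{const}) equals $\rho^2(p_0+\sum p_i\eta_i^2)$, with convex weights $p_i$ and standard normal $\eta_i$. Concavity of the root thus gives
\begin{equation}\label{khin}
\sqrt{2/\pi}\,\rho\le\kappa\le\rho .
\end{equation}

Finally, let $\mathcal K$ be the space of finitely supported inputs on $\mathbb Z$ which, applied to the system at rest, produce $y_t=0$ for all $t<0$. For such an input $z_t=(Tw)_t$ when $t\le0$. With $\Pi$ denoting restriction to $t\le0$, put
\begin{equation}\label{gamma}
\gamma=\sup_{0\ne w\in\mathcal K}\|\Pi Tw\|_2/\|w\|_2 .
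\end{equation}
By Arveson's distance formula \cite{Arv} this is the optimal $H_\infty$ filtering level. We use only the definition (\ref{gamma}).

\section{Couplings, scores and Hankel operators}\label{s3}
We rely on four known inequalities.
\begin{itemize}
\item[(F1)] (Gibbs variational inequality.) $E_\mu f\le\KL(\mu\|\pi)+\log E_\pi\exp f$.
\item[(F2)] (Talagrand \cite{Tal}.) If $\pi$ is Gaussian with covariance $\Sigma$, the optimal quadratic coupling of $w\sim\mu$ and $w'\sim\pi$ satisfies $E|w-w'|^2\le2\|\Sigma\|\,\KL(\mu\|\pi)$.
\item[(F3)] (Brascamp and Lieb \cite{BL}.) A density equal to $\exp(-|a|^2/2)$ times an even log-concave function satisfies $E[aa^\top]\preceq I$.
\item[(F4)] (Bonsall \cite{Bon}, in the form of Treil \cite[Th.~1.1]{Tre}.) A Hankel operator $\mathcal H$ on scalar $H^2$, possibly with vector valued output, satisfies $\|\mathcal H\|\le2\sqrt{\mathrm e}\,\sup_{|\lambda|<1}\|\mathcal Hk_\lambda\|_2$, where $k_\lambda=(1-|\lambda|^2)^{1/2}/(1-\lambda\zeta)$.
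\end{itemize}

A \emph{causal coupling} of $\mu$ is a process $(w,\xi)$ such that, given the joint past, $w_t$ has law $\mu_t$ and $\xi_t$ has law $\mathcal N(0,I)$. We write $d=w-\xi$. Applying (F2) at each step, every $\mu\in\mathcal B_c$ has a causal coupling with $E|d_t|^2\le2c$. For a stable causal rational $G$, with $H=G^*G$, put
\[
q^G=H_+\xi,\qquad b_t^G=[\,H_0\ \ \sqrt2\,q_t^G\,],\qquad X^G(q,w)=2q^\top w+w^\top H_0w .
\]
For $G=T$ we write $q^0$, $b^0$ and $X$. Then $E|b_t^0|\to\kappa$ and $E|b^G_t-b^0_t|^2\le\|H-W\|_2^2$.

\begin{lemma}\label{cost}
For a causal coupling with $\sup_tE|d_t|^2<\infty$, as $N\to\infty$,
\begin{align}
E_N|Gw|^2&=\|G\|_2^2+E_N\big[2(H_0\xi+q^G)^\top d+|Gd|^2\big]+o(1)\label{cost1}\\
&=E_N\big[X^G(q^G,w)-d^\top H_0d+|Gd|^2\big]+o(1).\label{cost2}
\end{align}
\end{lemma}

Nonlinear filters are controlled by the identities behind the van Trees inequality \cite{GL}.

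\begin{lemma}\label{score}
Let $a$ be a square integrable random vector with $C^1$ density $p$. Assume that the score $s=-\partial_v\log p(a)$ in a direction $v$ is square integrable. If $y(a)$ and $z(a)$ are linear and $y(v)=0$, then $E[s\,|\,y(a)]=0$ and $E[s\,z(a)]=z(v)$.
\end{lemma}

Suitable directions come from the Kalman filter. Let $\mathcal K_t$ be the space of inputs on $[0,t)$ giving $y_0=\dots=y_{t-1}=0$. Write the error of the time varying Kalman filter as $\sum_{s<t}(\ell^t_s)^\top w_s$.

\begin{lemma}\label{dir}
The columns of $\ell^t$ belong to $\mathcal K_t$, and $\|\zeta^{-t}\ell^t-T^*\|_2\to0$ geometrically. In particular, the columns of $T^*$ lie in the closure of $\mathcal K$, and $\gamma>0$.
\end{lemma}

\section{The steady state risk sensitive filter}\label{s4}
For $\theta>0$ consider the risk sensitive Riccati iteration
\begin{equation}\label{rs}
V_t=P_t+\theta P_tL^\top(I-\theta LP_tL^\top)^{-1}LP_t,\qquad P_{t+1}=r(V_t),\qquad P_0=0 .
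\end{equation}
If it converges to $(P^\theta,V^\theta)$, let $g^\theta$ be the filter $L\hat x_t$ with $\hat x_{t+1}=A\hat x_t+K(V^\theta)(y_t-C\hat x_t)$ and $\hat x_0=0$. Convergence below the $H_\infty$ level is classical \cite{HSK}. What we need are the accompanying estimates.

\begin{proposition}\label{upper}
Let $0<\theta<\gamma^{-2}$. Then (\ref{rs}) is well defined and converges, and $g^\theta$ is stable. Put
\[
\Phi(\theta)=\sigma^2+\frac{\theta\rho^2}{2(1-\theta\gamma^2)} .
\]
If $G$ is the error transfer function of $g^\theta$ and $H=G^*G$, then
\begin{equation}\label{three}
\bar J(g^\theta,c)\le\frac{2c}\theta+\Phi(\theta),\qquad
\|G\|_2^2+\frac\theta2\|H\|_2^2\le\Phi(\theta),\qquad \theta\|G\|_\infty^2\le1 .
\end{equation}
In particular, $\bar J(g^{\theta_c},c)\le U(c)$ for
\begin{equation}\label{tune}
\theta_c=\Big(\gamma^2+\frac{\rho}{2\sqrt c}\Big)^{-1}.
\end{equation}
\end{proposition}

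To obtain uniform results we must use $\gamma$ in place of the peak gain $\|T\|_\infty$ of the Kalman filter. The next Lemma is the key to this. Let $Z=W_0/2+W_+$, so that $W=Z+Z^*$.

\begin{lemma}\label{cubic}
We have $\int\tr W^3\le6\gamma^2\rho^2$. Moreover, $\|TZ\|_2^2=\|ZT^*\|_2^2\le2\gamma^2\rho^2$ and $\|Z_0T^*\|_2^2\le\frac32\gamma^2\rho^2$.
\end{lemma}

As a consequence, the risk sensitive filter limits the peak gain while staying close to the Kalman filter. Simultaneous $H_2$ and $H_\infty$ bounds of this kind go back to \cite{KLW}.

\begin{lemma}\label{close}
If $\theta\gamma^2\le1/2$ in Proposition \ref{upper}, then $\|G\|_2^2=\sigma^2+\|G-T\|_2^2$ and
\[
\|G-T\|_2^2\le26\,\theta^2\gamma^2\rho^2,\qquad \|H-W\|_2^2\le14\,\theta\gamma^2\rho^2 .
\]
\end{lemma}

\section{The minimax error}\label{s5}
The size of the tolerance is measured by the dimensionless number
\[
\omega=\gamma^2\sqrt c/\rho .
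\]
For small $\omega$, the idea is to give the time varying risk sensitivity parameter of \cite{LN,ZL} to nature. At each step nature chooses it from the \emph{realized} past, so that the current increment almost exhausts the tolerance. Lemma \ref{score} then shows that no filter gains much from the resulting departure from Gaussianity.

\begin{theorem}\label{first}
For every model as in Section \ref{s2} and every $c>0$ with $\omega\le1$,
\[
\big|J^*(c)-\sigma^2-2\kappa\sqrt c\,\big|\le50\,\omega^{1/4}\rho\sqrt c .
\]
\end{theorem}

For large $\omega$, nature adds a hidden bounded drift to the nominal noise. We use (F4) to localize an almost extremal input of (\ref{gamma}) to one frequency and one time scale. At that scale the drift can be kept bounded while its Fisher information stays bounded too.

\begin{proposition}\label{large}
For every model as in Section \ref{s2} and every $c>0$, $J^*(c)\ge\sigma^2+\gamma^2c/3500$.
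\end{proposition}

Together, the two strategies cover all tolerances.

\begin{theorem}\label{main}
There is an absolute constant $\alpha$ such that, for every model as in Section \ref{s2} and every $c>0$,
\begin{equation}\label{sandwich}
U(c/\alpha)\le J^*(c)\le J(g^{\theta_c},c)\le U(c).
\end{equation}
Any $\alpha>\pi/2$ is admissible when $\omega$ is below a positive threshold that depends only on $\alpha$. For each $\alpha<\pi/2$ there is a scalar model for which the first inequality fails for all small $c$.
\end{theorem}

Thus $J(g^{\theta_c},c)\le J^*(\alpha c)$ and $\bar J^*(c/\alpha)\le J^*(c)\le\bar J^*(c)$. Imposing the tolerance on every increment, rather than on average, is worth at most a constant factor in $c$. Note that (\ref{sandwich}) controls the excess $J^*(c)-\sigma^2$. A constant factor bound on the total error would say nothing about it when the nominal error dominates.

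\section{The minimax filter for small tolerance}\label{s6}
We now fix the model and let $c\to0$. The choice of filter then matters at order $c$. Let $\xi$ be a WGN on $\mathbb Z$. Let $e=T\xi$ and $\nu$ be the corresponding stationary Kalman error and innovations. Define
\[
h(q,w)=\frac{X(q,w)-\sigma^2}{(|W_0|^2+2|q|^2)^{1/2}},\qquad h_s=h\big((W_+\xi)_s,\xi_s\big),
\]
\begin{equation}\label{psi}
\psi=\sum_{s<0}E[\,e_0h_s\mid\nu_{-1},\nu_{-2},\dots].
\end{equation}
Let $\psi_{\rm lin}$ be the projection of $\psi$ on the closed linear span of the past innovations.

\begin{theorem}\label{second}
Fix a model as in Section \ref{s2}. The series (\ref{psi}) converges in mean square, and as $c\to0$ the following facts hold.
\begin{enumerate}
\item $J^*(c)=J(g^0,c)-c\,E|\psi|^2+o(c)$.
\item Let $\varphi$ be a fixed Lipschitz function of finitely many past innovations. The filter $g^0_t+\sqrt c\,\varphi(\nu_{t-1},\dots,\nu_{t-j})$, with the innovations computed by $g^0$, has worst case error $J^*(c)+c\,E|\varphi-\psi|^2+o(c)$.
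\item The infimum of $J(g,c)$ over linear, possibly time varying, filters is $J^*(c)+c\,E|\psi-\psi_{\rm lin}|^2+o(c)$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{nonlin}
If $x_t$, $y_t$ and $z_t$ are scalar and $A,B,C,L\ne0$, then $\psi\ne\psi_{\rm lin}$. Hence, for all sufficiently small $c>0$, some nonlinear filter has a smaller worst case error than every linear filter.
\end{proposition}

The proof shows that the mean response of the correction $\psi$ to a large innovation saturates.

\section{An Example}\label{s7}
Consider a random walk observed in noise:
\[
A=C=L=1,\qquad B=[\,\beta\ \ 0\,],\qquad D=[\,0\ \ 1\,],\qquad\beta>0 .
\]
Here $P^2=\beta^2(1+P)$, $F=1/(1+P)$, $\sigma^2=P$ and $\rho^2=P^2(1+F^2)/(1-F^2)$. On $\mathcal K$ we have $x_t=(B-D)w_{t-1}$ for $t\le0$, so $\gamma^2\le1+\beta^2$. With $\eta$ standard normal,
\begin{equation}\label{sharp}
\frac\kappa\rho=\frac{E(1-F^2+2F^2\eta^2)^{1/2}}{(1+F^2)^{1/2}}\longrightarrow\sqrt{2/\pi}\qquad\text{as }\beta\to0 .
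\end{equation}

For a scalar state, the filter of \cite{LN,ZL} uses $V_t=\lambda P_t$, where $\lambda>1$ solves $\lambda-1-\log\lambda=2c$. Hence $\lambda-1\ge2\sqrt c$. Its iteration $V_{t+1}=\lambda(V_t/(1+V_t)+\beta^2)$ is given by an increasing, concave and bounded map, so it converges. The limit satisfies $V\ge\lambda-1$. With the gain $k=V/(1+V)$, the error under the \emph{nominal} model is
\[
\frac{\beta^2+k^2}{1-(1-k)^2}\ge\frac V{2+V}\ge\frac{\sqrt c}{1+\sqrt c}.
\]
Now take $\beta=c\to0$. Then $\sigma^2\sim c$ and $\rho^2\sim c$, so $U(c)\le(5+o(1))c$. For $c=10^{-4}$, the filter tuned by (\ref{tune}) has worst case error below $5.1\cdot10^{-4}$, while the risk sensitive like filter has nominal error above $9.9\cdot10^{-3}$. Since $J^*(\alpha c)=O(c)$ for every fixed $\alpha$, Theorem \ref{main} has no analogue for the latter filter, even when it converges. This does not contradict \cite{LN}, which solves a different game.

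\section{Conclusion}
For time invariant models with a pathwise tolerance, three numbers $\sigma$, $\rho$ and $\gamma$ determine the long run minimax error up to an absolute rescaling of the tolerance. They also give a constant risk sensitivity parameter that achieves this accuracy. For small tolerance we found the exact leading term of the excess error and the minimax correction to the Kalman filter, which can be nonlinear. The best constant in (\ref{sandwich}) over all tolerances remains open; the value given by our proof is too large for numerical use.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proofs of Lemmas \ref{cost}--\ref{dir}}
For Lemma \ref{cost}, expand $|G\xi+Gd|^2$. Since $G_k$ decays geometrically, the first term averages to $\|G\|_2^2+o(1)$ and the cross term to $2E_N[(H\xi)^\top d]+o(1)$. The variable $d_t$ is independent of $\xi_s$ for $s>t$, which gives (\ref{cost1}). Expanding $X^G(q^G,\xi+d)$ and using $\tr H_0=\|G\|_2^2$ gives (\ref{cost2}).

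For Lemma \ref{score}, the functions $p$, $\partial_vp$, $zp$ and $z\,\partial_vp$ are integrable on almost every line parallel to $v$, and $y$ is constant on such a line. Integrate by parts on each line.

For Lemma \ref{dir}, conditioning a standard Gaussian vector is an orthogonal projection. So the columns of $\ell^t$ are the vectors of $\mathcal K_t$ that represent the components of $z_t$ on $\mathcal K_t$. There $z_t=(Tw)_t$, hence $\ell^t$ is the projection of $\zeta^tT^*$ on $\mathcal K_t$. Therefore $\|\ell^t-\zeta^tT^*\|_2^2=\sigma^2-\|\ell^t\|_2^2=\tr L(P-\bar P_t)L^\top$. \qed

\subsection{Proof of Proposition \ref{upper}}
Let $\Gamma_t$ and $\Delta_t$ be the nonnegative operators on $\mathcal K_t$ representing the forms $\sum_{s<t}|z_s|^2$ and $|z_t|^2$. By (\ref{gamma}), $\Gamma_t+\Delta_t\preceq\gamma^2I$.

We claim that $x_t$ has covariance $P_t$ under the centered Gaussian law on $\mathcal K_t$ with precision $I-\theta\Gamma_t$. Assume this at time $t$. Multiplying the density by $\exp(\theta|z_t|^2/2)$ keeps it integrable. Thus $\theta LP_tL^\top\prec I$, and the covariance becomes $V_t$. Adjoining an independent $w_t$ and conditioning on $y_t=0$ gives the law at time $t+1$ and the covariance $r(V_t)$. This proves the claim.

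Compare the normalizing constants, and use $(I-\theta\Gamma)^{-1}\preceq I+\theta\Gamma/(1-\theta\gamma^2)$ for $0\preceq\Gamma\preceq\gamma^2I$. We get
\begin{align}
-\log\det(I-\theta LP_tL^\top)&=\theta\int_0^1\tr\big[\Delta_t(I-\theta\Gamma_t-s\theta\Delta_t)^{-1}\big]ds\nonumber\\
&\le\theta\tr\Delta_t+\frac{\theta^2}{1-\theta\gamma^2}\Big(\tr\Delta_t\Gamma_t+\frac12\tr\Delta_t^2\Big).\label{logdet}
\end{align}
For $s\le t$, let $R_{t,s}$ be the nominal covariance of $z_t$ and $z_s$ given $y_0,\dots,y_{t-1}$. Then $\tr\Delta_t=\tr R_{t,t}$, and the last bracket equals $\sum_{s<t}|R_{t,s}|^2+\frac12|R_{t,t}|^2$. Now $R_{t,s}$ is also the covariance of the time varying Kalman errors at times $t$ and $s$. It decays geometrically in $t-s$, uniformly in $t$. Hence the bracket tends to $\frac12\|TT^*\|_2^2=\rho^2/2$, and the right side of (\ref{logdet}) tends to $\theta\Phi(\theta)$.

Both maps in (\ref{rs}) preserve order, so $P_t$ is nondecreasing. By the claim, $P_t\preceq\bar P_t/(1-\theta\gamma^2)$. Thus $P_t\to P^\theta$, with $\theta LP^\theta L^\top\prec I$ and
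\[
\Psi:=-\log\det(I-\theta LP^\theta L^\top)\le\theta\Phi(\theta).
\]
With $K=K(V^\theta)$ we have $V^\theta\succeq P^\theta$ and
\begin{equation}\label{lyap}
P^\theta=(A-KC)V^\theta(A-KC)^\top+BB^\top+KDD^\top K^\top .
\end{equation}
A left eigenvector of $A-KC$ with eigenvalue of modulus at least one would therefore annihilate $B$ and $K$. This contradicts stabilizability, so $g^\theta$ is stable.

Start the nominal error recursion of $g^\theta$ from an independent $\tilde x_0\sim\mathcal N(0,P^\theta)$. Weighting by $\exp(\theta|L\tilde x_t|^2/2)$ contributes a factor $\exp(\Psi/2)$ and changes the covariance to $V^\theta$. By (\ref{lyap}), the next step restores $P^\theta$. Hence
\[
E\exp\Big(\frac\theta2\sum_{t<N}|L\tilde x_t|^2\Big)=\exp(N\Psi/2).
\]
By Jensen's inequality the expectation is no larger when $\tilde x_0=0$. Now (F1) gives the first bound in (\ref{three}). Moreover, the covariance $\Sigma_N$ of the first $N$ nominal errors satisfies $\theta\Sigma_N\prec I$ and
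\[
\theta\tr\Sigma_N+\tfrac12\theta^2\tr\Sigma_N^2\le-\log\det(I-\theta\Sigma_N)\le N\Psi .
\]
Letting $N\to\infty$ gives the other two bounds. Substituting (\ref{tune}) gives $U(c)$. \qed

\subsection{Proofs of Lemmas \ref{cubic} and \ref{close}}
Write $S=TT^*=Q+Q^*$ with $Q=S_0/2+S_+$. Then $\|Q\|_2^2\le\rho^2/2$. Put $a=\|T^*Q\|_2$ and $b=\int\tr Q^3=\tr S_0^3/8\ge0$. The coefficients are real, so $a^2=2\int\tr Q^*Q^2$. Consequently
\[
\int\tr S^3=2b+3a^2,\qquad \int\tr QSQ=b+a^2/2 .
\]
The space $\mathcal K$ is invariant under delays. By Lemma \ref{dir}, the columns of $T^*Q$ lie in its closure. Since $Q^*$ is supported on $t\le0$, (\ref{gamma}) yields
\[
b+a^2/2=\langle Q^*,\Pi T(T^*Q)\rangle\le\gamma\|Q\|_2\,a .
\]
Thus $a\le2\gamma\|Q\|_2$, and $\int\tr W^3=\int\tr S^3\le6(b+a^2/2)\le6\gamma^2\rho^2$.

The same expansion for $W=Z+Z^*$ gives $\|TZ\|_2^2=\|ZT^*\|_2^2=2\int\tr Z^*Z^2\le\frac13\int\tr W^3$. Finally, $\|Z_0T^*\|_2^2=\frac14\tr W_0^3\le\frac14\int\tr W^3$ by convexity. This proves Lemma \ref{cubic}.

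Let $\Delta=G-T$. The difference of the two estimates is a stable linear function of past innovations, so it is orthogonal to the Kalman error. Hence $\|G\|_2^2=\sigma^2+\|\Delta\|_2^2$. Since $H-W\succeq T^*\Delta+\Delta^*T$ and $\|TW\|_2^2=\int\tr W^3$,
\[
\|H\|_2^2\ge\rho^2-4\sqrt6\,\gamma\rho\|\Delta\|_2+\|H-W\|_2^2 .
\]
Insert this in the second bound of (\ref{three}), and use $(1-\theta\gamma^2)^{-1}\le1+2\theta\gamma^2$. We obtain
\[
\big(\|\Delta\|_2-\sqrt6\,\theta\gamma\rho\big)^2+\tfrac\theta2\|H-W\|_2^2\le7\theta^2\gamma^2\rho^2 .
\]
Lemma \ref{close} follows, as $(\sqrt6+\sqrt7)^2<26$. \qed

\subsection{Proof of Theorem \ref{first}}
Let $G$ be the error transfer function of $g^\theta$ with $\theta\gamma^2=\omega^{2/3}/2$. By (\ref{three}) and Lemma \ref{close},
\begin{equation}\label{ref}
\|G-T\|_2^2\le7\omega^{1/3}\rho\sqrt c,\qquad
\|H-W\|_2\le3\omega^{1/3}\rho,\qquad
c\|G\|_\infty^2\le2\omega^{1/3}\rho\sqrt c .
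\end{equation}

\emph{Upper bound.} For $\xi\sim\mathcal N(0,I)$, $b=[H_0\ \ \sqrt2q]$ and $0<\vartheta<1/\|H_0\|$, the Gaussian integral gives
\[
\log E\exp\big(\tfrac\vartheta2X^G(q,\xi)\big)\le\frac\vartheta2\tr H_0+\frac{\vartheta^2|b|^2}{4(1-\vartheta\|H_0\|)} .
\]
Apply (F1) and optimize over $\vartheta$. Under any law within divergence $c$ of $\mathcal N(0,I)$, the mean of $X^G(q,\cdot)$ is at most $\tr H_0+2|b|\sqrt c+2\|H_0\|c$. Use this conditionally in (\ref{cost2}), with a coupling for which $E|d_t|^2\le2c$. Then
\[
J(g^\theta,c)\le\|G\|_2^2+2(\kappa+\|H-W\|_2)\sqrt c+4c\|G\|_\infty^2
\le\sigma^2+2\kappa\sqrt c+21\omega^{1/3}\rho\sqrt c .
\]

\emph{A bounded version of $Z$.} Put $\varepsilon=\omega^{1/4}$. Since $J^*(c)\ge\sigma^2$, the lower bound is trivial unless $\varepsilon\le1/25$, which we assume. Let $\tau=\varepsilon^2/\gamma^2$ and $Y=(I+\tau Z)^{-1}Z$. We have $Z+Z^*\succeq0$ on the circle, hence in the disc. So $Y$ is stable and causal, $\|(I+\tau Z)^{-1}\|_\infty\le1$ and $\|Y\|_\infty\le1/\tau$. Thus $0\preceq Y_0\preceq I/\tau$ and $\|Y_+\|_\infty\le2/\tau$. By Lemma \ref{cubic},
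\begin{equation}\label{nine}
\|YT^*\|_2^2+\|Y_+T^*\|_2^2\le\big(2+(\sqrt2+\sqrt{3/2})^2\big)\gamma^2\rho^2\le9\gamma^2\rho^2 .
\end{equation}
Let $R=Z-Y=\tau ZY$. From $\|Y\|_2\le\|Z\|_2$ and $|Y_0|\le|Z_0|$ we get
\begin{equation}\label{rem}
\|R\|_2^2+|R_0|^2\le2\langle R,Z\rangle+2\tr R_0Z_0=2\int\tr RW
\le2\tau\|TZ\|_2\|YT^*\|_2\le4\varepsilon^2\rho^2 .
\end{equation}

\emph{Nature's strategy.} Given a WGN $\xi$, define $w$ recursively by
\begin{gather*}
q=Y_+w,\qquad b_t=[\,2Y_0\ \ \sqrt2\,q_t\,],\qquad
\vartheta_t=\frac{2(1-2\varepsilon)\sqrt c}{(\varepsilon^2\rho^2+|b_t|^2)^{1/2}},\\
w_t-\vartheta_t(Y_0w_t+q_t)=\xi_t .
\end{gather*}
Since $\|\vartheta_tY_0\|\le2\sqrt c/(\varepsilon\rho\tau)=2\varepsilon$, the matrix $M_t=(I-\vartheta_tY_0)^{-1}$ satisfies
\begin{equation}\label{Mb}
M_t\succeq I,\qquad \vartheta_t|M_tb_t|\le2\sqrt c .
\end{equation}
Given the past, $w_t\sim\mathcal N(\vartheta_tM_tq_t,M_t^2)$, and $M_t-I=\vartheta_tM_tY_0$. For $u\ge0$ we have $(1+u)^2-1-2\log(1+u)\le2u^2$. Hence the conditional divergence is at most
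\[
\tfrac12\vartheta_t^2|M_tq_t|^2+\vartheta_t^2|M_tY_0|^2=\tfrac14\vartheta_t^2|M_tb_t|^2\le c .
\]
So the law of $w$ is in $\mathcal B_c$. Also $d_t=\vartheta_tM_t(Y_0\xi_t+q_t)$ and $E|d_t|^2\le2c$.

\emph{The error of $g^\theta$.} We have $b-b^0=[\,-2R_0\ \ \sqrt2(Y_+d-R_+\xi)\,]$. By (\ref{rem}),
\[
(E_N|b-b^0|^2)^{1/2}\le\sqrt8\,\varepsilon\rho+4\sqrt c/\tau=(\sqrt8+4\varepsilon)\varepsilon\rho\le3\varepsilon\rho .
\]
The conditional mean of $2(H_0\xi_t+q^G_t)^\top d_t$ is $\vartheta_t\langle b_t^G,M_tb_t\rangle$. By (\ref{Mb}) it is at least
\[
\vartheta_t|b_t|^2-2\sqrt c\,|b_t^G-b_t|\ge2(1-2\varepsilon)\sqrt c\,(|b_t|-\varepsilon\rho)-2\sqrt c\,|b^G_t-b_t| .
\]
Compare $b$ and $b^G$ with $b^0$, and use $\kappa\le\rho$. Then (\ref{cost1}) and (\ref{ref}) give
\begin{equation}\label{low1}
\liminf_NE_N|Gw|^2\ge\sigma^2+2\kappa\sqrt c-(18\varepsilon+6\omega^{1/3})\rho\sqrt c .
\end{equation}

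\emph{The error of any filter.} Up to a constant, the log-density of $(w_0,\dots,w_{t-1})$ is
\[
\sum_{s<t}\big[-\tfrac12|\xi_s|^2+\log\det(I-\vartheta_sY_0)\big].
\]
Let $\ell$ be a column of $\ell^t$, and denote $\partial_\ell$ by a dot. Since $Y_0w_s+q_s=M_s(Y_0\xi_s+q_s)$, the score in the direction $\ell$ is $\sum_{s<t}(\ell_s^\top\xi_s-m_s)$, where
\[
m_s=\xi_s^\top\big(\vartheta_s(Y\ell)_s+\dot\vartheta_sM_sq_s\big)
+\dot\vartheta_s\big(\xi_s^\top M_sY_0\xi_s-\tr M_sY_0\big).
\]
The $m_s$ are martingale differences, and $|\dot\vartheta_s|\le\sqrt2\,\vartheta_s|(Y_+\ell)_s|/(\varepsilon\rho)$. So their conditional variance is at most
\[
2\vartheta_s^2|(Y\ell)_s|^2+\dot\vartheta_s^2|M_sb_s|^2
\le\frac{8c}{\varepsilon^2\rho^2}\big(|(Y\ell)_s|^2+|(Y_+\ell)_s|^2\big).
\]
Collect the scores of all the columns in a vector $s_t=\sum_j(\ell^t_j)^\top\xi_j-n_t$. By Lemma \ref{dir} and (\ref{nine}),
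\[
\limsup_tE|n_t|^2\le72\gamma^2c/\varepsilon^2=72\varepsilon^2\rho\sqrt c .
\]
By Lemma \ref{score}, $s_t$ has zero mean given $y_0,\dots,y_{t-1}$. Hence every filter satisfies
\[
E|z_t-g_t|^2\ge E|(Gw)_t|^2-E\big|E[(Gw)_t\mid y_0,\dots,y_{t-1}]\big|^2\ge E|(Gw)_t|^2-E|(Gw)_t-s_t|^2 .
\]
Up to a term vanishing in mean square, $Gw-s=(G-T)\xi+Gd+n$. By (\ref{ref}),
\[
\limsup_NE_N|Gw-s|^2\le3(11\omega^{1/3}+72\varepsilon^2)\rho\sqrt c .
\]
Subtract this from (\ref{low1}). The total loss is $(18\varepsilon+39\varepsilon^{4/3}+216\varepsilon^2)\rho\sqrt c\le50\varepsilon\rho\sqrt c$. \qed

\subsection{Proof of Proposition \ref{large}}
\emph{Localization.} Take $f\in\mathcal K$ with $\|f\|_2=1$ and $\|\Pi Tf\|_2^2\ge0.995\gamma^2$, and suppose that it vanishes before time $-n_0$. By the Fej\'er--Riesz theorem there is a scalar polynomial $\phi$, with no zeros in the open disc, such that $|\phi|=|f|$ on the circle. The rational function $u=f/\phi$ has $|u|=1$ on the circle. For $v\in H^2$, the input $uv$ is the convolution of $f$ with a causal sequence. So it vanishes before $-n_0$ and gives $y_t=0$ for $t<0$.

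The Hankel operator $\mathcal Hv=\Pi Tuv$ maps $\phi$ to $\Pi Tf$. Thus $\|\mathcal H\|^2\ge0.995\gamma^2$. Put $\tilde k_\lambda=(1-|\lambda|)^{3/2}(1-\lambda\zeta)^{-2}$. Then
\[
k_\lambda=\int_0^1\frac{(1-|\lambda|^2)^{1/2}}{(1-s|\lambda|)^{3/2}}\,\tilde k_{s\lambda}\,ds ,
\]
and the weight has integral $2\sqrt{1+|\lambda|}/(1+\sqrt{1-|\lambda|})\le2\sqrt2$. By (F4), and since $32\mathrm e/0.995<88$, there is $\lambda$ with
\begin{equation}\label{loc}
\|\Pi Tu\tilde k_\lambda\|_2^2\ge\gamma^2/88 .
\end{equation}
Let $\delta=1-|\lambda|$ and $u'=\delta u/(1-\lambda\zeta)$. Then $\|u'\|_\infty\le1$, $\|u'\|_2^2\le\delta$ and $u\tilde k_\lambda=\sqrt\delta\,u'/(1-\lambda\zeta)$.

\emph{A prior.} Fix $N>n_0$. Regard a complex sequence $a=(a_{n_0},\dots,a_{2N})$ as a real vector. Split $[0,N)$ into consecutive blocks of length $\lceil1/\delta\rceil\le2/\delta$, the last possibly shorter. Let $\Lambda_ja$ be the restriction of $u'a$ to block $j$. As real linear maps, they satisfy $\sum_j|\Lambda_ja|^2\le|a|^2$ and $|\Lambda_j|^2\le4$.

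We borrow the cosine prior of the bounded normal mean problem \cite{Bic}. Let $\chi(x)=\cos^2(|x|/\sqrt8)$ for $|x|\le\sqrt2\pi$, and $\chi(x)=0$ otherwise. Give $a$ the density
\[
p(a)\propto\exp(-|a|^2/2)\prod_j\chi(\Lambda_ja).
\]
We have $\chi(x)\ge1-|x|^2/8$. Where $\chi>0$, the Hessian $\Xi$ of $-\log\chi$ satisfies $0\preceq\chi\,\Xi\preceq I/4$. Let $E'$ denote expectation with the $j$th factor removed from $p$. By (F3), $E'\chi(\Lambda_ja)\ge1/2$. Hence
\[
E\,\Xi(\Lambda_ja)=\frac{E'[(\chi\,\Xi)(\Lambda_ja)]}{E'\chi(\Lambda_ja)}\preceq\frac12I .
\]
The gradient of $p$ is locally Lipschitz and has Gaussian decay, so $\partial_v^2p$ integrates to zero. Therefore
\begin{equation}\label{fisher}
E(\partial_v\log p)^2=-E\,\partial_v^2\log p\le\tfrac32|v|^2\qquad\text{for all }v.
\end{equation}

\emph{The drift.} On $[0,N)$ put $d=\sqrt{2c/51}\,\operatorname{Re}(u\tilde k_\lambda a)$. Each block of $u'a$ has energy at most $2\pi^2$, and $|\lambda|^{\lceil1/\delta\rceil}\le1/\mathrm e$. By the Cauchy--Schwarz inequality,
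\[
|(u\tilde k_\lambda a)_t|^2\le\sum_{i\ge0}|\lambda|^i|(u'a)_{t-i}|^2\le2\pi^2\Big(1+\frac1{1-1/\mathrm e}\Big)<51 .
\]
Thus $|d_t|^2\le2c$. Repeat the construction independently on successive periods of length $N$, and let $w=\xi+d$ with $\xi$ an independent WGN. Given its past, $w_t$ is a mixture of laws $\mathcal N(d_t,I)$. By convexity of $\KL$, the law of $w$ is in $\mathcal B_c$.

Reveal to the filter all earlier periods, and the observations due to $\xi$ and to $d$ separately. Each period becomes a copy of the first. By independence, the least error at time $t<N$ is $\tr L\bar P_tL^\top$ plus the least error for the input $d$ alone.

Let $t\ge n_0$. Translating $a$ by a vector $v$ supported on $[t,2N]$ leaves $y_0,\dots,y_{t-1}$ unchanged. It changes $z_t$ by $\sqrt{2c/51}\,\operatorname{Re}\sum_s(Tu\tilde k_\lambda)_{t-s}v_s$. For each component of $z_t$, take $v$ to be the gradient of this functional. By Lemma \ref{score}, (\ref{fisher}) and the Cauchy--Schwarz inequality, the error in that component is at least $\frac23|v|^2$. So the error due to $d$ is at least
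\[
\frac23\cdot\frac{2c}{51}\sum_{i=-N}^0|(Tu\tilde k_\lambda)_i|^2 .
\]
Average over $t$, let $N\to\infty$ and use (\ref{loc}). This gives $J^*(c)\ge\sigma^2+\gamma^2c/3366$. \qed

\subsection{Proof of Theorem \ref{main}}
The upper bound is in Proposition \ref{upper}. Note that
\begin{equation}\label{scale}
U(c/\alpha)-\sigma^2=2\rho\sqrt c\,(\alpha^{-1/2}+\omega/\alpha).
\end{equation}
If $\omega\le10^{-8}$, Theorem \ref{first} and (\ref{khin}) give $J^*(c)-\sigma^2\ge\rho\sqrt c$. For all $\omega$, Proposition \ref{large} gives $J^*(c)-\sigma^2\ge\omega\rho\sqrt c/3500$. Hence $J^*(c)-\sigma^2\ge2\eta(1+\omega)\rho\sqrt c$ for an absolute $\eta\in(0,1)$, and $\alpha=\eta^{-2}$ works.

If $\alpha>\pi/2$, then (\ref{scale}) is below $(2\sqrt{2/\pi}-50\omega^{1/4})\rho\sqrt c$ for small $\omega$, and Theorem \ref{first} applies. If $\alpha<\pi/2$, by (\ref{sharp}) there is a scalar model with $\kappa<\rho/\sqrt\alpha$. For it, Theorem \ref{first} gives $J^*(c)<U(c/\alpha)$ for all small $c$. \qed

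\subsection{Proof of Theorem \ref{second}}
In this proof, constants may depend on the model. Let $\partial$ be the vector of derivatives along the columns of $T^*$, which are the coefficients of $e_0$. Since $e_0$ is independent of the past innovations, Gaussian integration by parts gives
\begin{equation}\label{psi2}
\psi=E[\Upsilon\mid\nu_{-1},\nu_{-2},\dots],\qquad\Upsilon=\sum_{s<0}\partial h_s .
\end{equation}
We have $|h|+|\nabla h|=O(1+|w|^2)$ uniformly in $q$. So $\partial h_s$ decays geometrically in mean square, and both series converge. Also $E\psi=0$, because $h$ is even.

\emph{Step 1: nature's strategy.} For $q\in\mathbb R^m$, tilt $\mathcal N(0,I)$ by $\exp(\vartheta X(q,\cdot)/2)$. The result is $\pi_q=\mathcal N(\vartheta\Sigma q,\Sigma)$ with $\Sigma=(I-\vartheta W_0)^{-1}$. Choose $\vartheta=\vartheta(q)\in(0,1/\|W_0\|)$ so that its divergence is $c$:
\[
\tfrac12\big[\vartheta^2|\Sigma q|^2+\tr(\Sigma-I)-\log\det\Sigma\big]=c .
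\]
Put $v^2=|W_0|^2+2|q|^2$. The left side is increasing in $\vartheta$, is at least $\vartheta^2v^2/4$, and equals $(1+O(\vartheta))\vartheta^2v^2/4$. Since $v\ge|W_0|>0$, we have uniformly in $q$
\begin{equation}\label{tilt}
\vartheta=\frac{2\sqrt c}v\big(1+O(\sqrt c)\big),\qquad
\log\frac{d\pi_q}{d\mathcal N(0,I)}(w)=\sqrt c\,h(q,w)+O\big(c(1+|w|^2)\big).
\end{equation}
Given a WGN $\xi$ on $t\ge0$, let $w_t^*=\Sigma_t^{1/2}\xi_t+\vartheta_t\Sigma_tq^0_t$, with $\vartheta_t$ and $\Sigma_t$ evaluated at $q^0_t$. The map $\xi\mapsto w^*$ has a causal inverse. So the law $\mu^*$ of $w^*$ has conditional laws $\pi_{q^0_t}$ and belongs to $\mathcal B_c$. Moreover,
\begin{equation}\label{near}
|w^*_t-\xi_t|=O\big(\sqrt c\,(1+\min\{|\xi_t|,|w^*_t|\})\big).
\end{equation}

\emph{Step 2: $\mu^*$ is almost least favorable.} Let $g$ be a filter as in point 2, and let $\mu\in\mathcal B_c$. At each step couple $w_t\sim\mu_t$ optimally with $w^*_t\sim\pi_{q_t^0}$, and recover $\xi_t$ from $w_t^*$. This is a causal coupling of $\mu$. Put $\delta=w-w^*$. By (F2) and the triangle inequality, $E|\delta_t|^2\le8c$. Conditionally on the past, for small $c$,
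\[
\tfrac14E|\delta_t|^2\le\KL(\mu_t\|\pi_{q^0_t})\le\tfrac12\vartheta_t\,E\big[X(q_t^0,w_t^*)-X(q_t^0,w_t)\big].
\]
The first inequality is (F2). The second holds because $\pi_{q^0_t}$ has divergence exactly $c$ and $\mu_t$ at most $c$.

Put $\bar\delta=(E_N|\delta|^2)^{1/2}$, and write the error of $g$ as $|Tw|^2-2\sqrt c\,\varphi^\top Tw+c|\varphi|^2$. Apply (\ref{cost2}) to the first term. Since $\vartheta_t=O(\sqrt c)$, replacing $w^*$ by $w$ lowers $E_NX$ by at least $c_1\bar\delta^2/\sqrt c$, for a constant $c_1>0$. All the other terms change by $O(\sqrt c\,\bar\delta)$. Indeed, $E|d_t|^2=O(c)$, the function $\varphi$ is Lipschitz, and the errors and innovations are outputs of stable systems driven by $w$. Maximizing over $\bar\delta$, we get
\begin{equation}\label{lf}
J(g,c)=J(g,\mu^*)+O(c^{3/2}).
\end{equation}

\emph{Step 3: a local expansion.} Let $k=\lceil\log^2c\rceil$ and $t\ge2k$. Terms decaying geometrically in $k$ are smaller than every power of $c$. Take a WGN $\xi$ on $\mathbb Z$. Set $w_s=w_s^*$ for $0\le s<t-k$, and $w_s=\xi_s$ on the window $t-k\le s<t$. The law of $(w_s)_{s<t}$ under $\mu^*$ is obtained by weighting with a likelihood ratio $\Lambda$, which is a product of $k$ factors of the form (\ref{tilt}).

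Write $\tilde O$ for bounds that hold in each fixed $L^p$, $p<\infty$, uniformly in $t$ and up to powers of $k$. With sums over the window, (\ref{tilt}) and (\ref{near}) give
\begin{equation}\label{LR}
|\log\Lambda|\le O(\sqrt c)\sum_s(1+|\xi_s|^2),\qquad
\Lambda=1+\sqrt c\sum_sh_s+\tilde O(c),\qquad \Lambda^{-1}=1+\tilde O(\sqrt c).
\end{equation}
Let $\mathcal G$ be generated by $\xi_s$, $s<t-k$, and by the innovations $\nu_s$, $s<t$, of $\xi$. The observations produced by $w$ before time $t$ are $\mathcal G$-measurable. The variable $e_t-E[e_t|\mathcal G]$ has coefficients $\ell^k$, shifted to the window. By Lemma \ref{dir}, $E[e_t|\mathcal G]$ is geometrically small in $k$, and so is $(Tw)_t-e_t$. Integrate by parts along $\ell^k$, and let $\Upsilon_t$ and $\psi_t$ be the shifts of $\Upsilon$ and $\psi$. We obtain
\begin{equation}\label{mean}
m:=E[(Tw)_t\Lambda\mid\mathcal G]=\sqrt c\,E[\Upsilon_t\mid\mathcal G]+\tilde O(c).
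\end{equation}

We claim that $E[\Upsilon_t|\mathcal G]-\psi_t\to0$ in mean square as $k\to\infty$. For fixed $j$, the covariance of $(\xi_{t-j},\dots,\xi_{t-1})$ given $\mathcal G$ is a continuous function of $\bar P_{k-j}$. The same function at $P$ is the covariance given the past innovations. So the projections on the decreasing Gaussian spaces generating $\mathcal G$ converge strongly to the projection on the span of these innovations. Exponentials of linear functionals span a dense subspace of $L^2$, so the conditional expectations converge strongly too. This proves the claim, uniformly in $t$ by stationarity.

\emph{Step 4: the best reply to $\mu^*$.} Write a filter as $g_t=g^0_t+\phi$, with $\phi$ measurable for $\mathcal G$. Its improvement over $g^0$ at time $t$, under $\mu^*$, is
\[
I(\phi)=E\big[2\phi^\top m-|\phi|^2\Lambda\big].
\]
By (\ref{LR}), (\ref{mean}) and Jensen's inequality, every $\phi$ satisfies
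\[
I(\phi)\le E\big[|m|^2/E[\Lambda|\mathcal G]\big]\le E\big[|m|^2\Lambda^{-1}\big]=c\,E|\psi|^2+o(c).
\]
For $\phi=\sqrt c\,\varphi$ they give $I(\phi)=c\,(E|\psi|^2-E|\varphi-\psi|^2)+o(c)$. Such functions $\varphi$ approximate $\psi$ in mean square. Together with (\ref{lf}), which includes the case $\varphi=0$, this proves points 1 and 2.

If $g$ is linear, then $\phi=\phi_1+\phi_2$, where $\phi_1$ is linear in the noise of the window and $\phi_2$ depends on the earlier noise. Hence $E[|\phi|^2|\xi_s|^2]=O(E|\phi|^2)$ on the window. Since $\Lambda\ge1+\log\Lambda$, we get $E[|\phi|^2\Lambda]\ge(1-o(1))E|\phi|^2$. The shift of $\psi-\psi_{\rm lin}$ is orthogonal to $\phi_1$. Its conditional mean given the earlier noise tends to zero, because the tail of $\xi$ is trivial. With $a^2=E|\phi|^2$, it follows that
\[
I(\phi)\le2\sqrt c\,a\big((E|\psi_{\rm lin}|^2)^{1/2}+o(1)\big)-(1-o(1))a^2\le c\,E|\psi_{\rm lin}|^2+o(c).
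\]
Linear functions $\varphi$ approach this bound, which proves point 3. \qed

\subsection{Proof of Proposition \ref{nonlin}}
We may take $L=1$. Here $P>0$ and $F=ADD^\top/(C^2P+DD^\top)\ne0$. With $b=|\tilde B|$, the formula for $W_k$ gives $h_s=\mathsf h(e_s,e_{s+1})$, where
\[
\mathsf h(x,x')=\frac{x'^2-F^2x^2-b^2}{b\,(b^2+2F^2x^2)^{1/2}},\qquad
|\nabla\mathsf h|=O\Big(1+\frac{x'^2}{1+x^2}\Big).
\]
Since $\partial e_s=E[e_se_0]=PF^{-s}$ for $s\le0$,
\[
\Upsilon=P\sum_{j\ge0}\nabla\mathsf h(e_{-1-j},e_{-j})\cdot(F^{j+1},F^j).
\]
Translate $\xi$ along the coefficient vector of $\nu_{-1}$. We have $E[e_{-1-j}\nu_{-1}]=CPF^j$ and $E[e_0\nu_{-1}]=0$. So the translation can be scaled to move $e_{-1-j}$ by $\lambda F^j$, and it leaves $e_0$ fixed. Its likelihood ratio is a function of $\nu_{-1}$. By (\ref{psi2}), $\psi$ and $\Upsilon$ therefore have the same mean $f(\lambda)$ under the translated law. If $\psi=\psi_{\rm lin}$, then $f$ is linear in $\lambda$.

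The translation fixes $e_0$, and it fixes $e_{-j}-e_{-1-j}/F$ for $j\ge1$. Hence the gradients above are dominated uniformly in $\lambda$. As $\lambda\to+\infty$ they tend to those of
\[
\mathsf h_\infty(x,x')=\frac{x'^2-F^2x^2}{\sqrt2\,b\,|Fx|},
\]
evaluated at $(1,0)$ for $j=0$ and at $(F^j,F^{j-1})$ for $j\ge1$. This function is positively homogeneous of degree one. By Euler's identity,
\[
\lim_{\lambda\to+\infty}f(\lambda)=\frac{PF}{\sqrt2\,b|F|}\Big(-F^2+\sum_{j\ge1}|F|^j(F^{-2}-F^2)\Big)
=\frac{PF}{\sqrt2\,b|F|}\Big(\frac{(1+|F|)(1+F^2)}{|F|}-F^2\Big).
\]
The limit is finite and nonzero, so $f$ is not linear. The last statement follows from point 3 of Theorem \ref{second}. \qed

\end{document}
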